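# The Complexity of Blocking All Minimum Feedback Vertex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many vertices of an undirected graph are needed to intersect all of its minimum feedback vertex sets, and how hard is it to find them? Grüne and Wulf showed that unit-cost interdiction is $\Sigma_2^p$-complete for many NP-complete problems, including directed feedback vertex set. They also showed that it drops to coNP when constantly many elements always suffice. We show that the undirected problem belongs to a third regime.

If the feedback vertex number $f$ of a graph exceeds its cycle packing number, then $O(\log f)$ vertices intersect all minimum feedback vertex sets. This bound is asymptotically best possible. In every graph with a cycle, one can find in polynomial time a blocker that is either minimum or of logarithmic size. When the value of $f$ is supplied as a promise, the decision problem is complete for the subclass of $\Sigma_2^p$ with $O(\log^2 n)$ existential bits. We also classify it exactly without the promise. With an NP oracle, it can be solved in time $n^{O(\log n)}$, and this is optimal under an exponential-time hypothesis for $\exists\forall$-satisfiability. In contrast, blocking all feedback vertex sets below an arbitrary size threshold is $\Sigma_2^p$-complete.

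## 1 Introduction

A *feedback vertex set* (FVS) of a graph is a set of vertices whose deletion leaves a forest. We study the game in which an attacker forbids a few vertices, hoping that the defender can then no longer choose an FVS of minimum size.

> **Problem:** Minimum FVS Interdiction
>
> **Input:** Undirected graph $G$
>
> **Task:** Find a smallest set $B\subseteq V(G)$ that intersects every minimum FVS of $G$.

A set that intersects every minimum FVS is a *blocker*, and $b(G)$ denotes the smallest size of a blocker.

Grüne and Wulf [13] analyzed such problems for a long list of NP-complete base problems and found two behaviors. Often an element can be protected against $k$ attacks by a small *invulnerability gadget*, and interdiction is $\Sigma_2^p$-complete. In other cases, such as vertex cover, constantly many elements intersect all solutions, and interdiction is in coNP.

Feedback vertex set is on their first list, but for directed graphs. Their gadget replaces a vertex by a directed path, with the incoming arcs at one end and the outgoing arcs at the other. An undirected vertex offers no such split. This leads to the question whether undirected feedback vertex sets can be made invulnerable at all.

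**Our results.** If the solutions to be blocked are the optimal ones, then invulnerability against $k$ attacks is possible, but its price is exponential in $k$. Write $\operatorname{fvs}(G)$ for the size of a minimum FVS, $\nu(G)$ for the maximum number of vertex-disjoint cycles, and $n$ for the number of vertices. We assume that $G$ has a cycle.

1. *Graphs that resist attacks are easy.* If $b(G)>96\log(\operatorname{fvs}(G)+1)$, then $\operatorname{fvs}(G)=\nu(G)$, and a minimum FVS can be found in polynomial time. In every graph, a blocker of size at most $\max\{b(G),192\log(\operatorname{fvs}(G)+1)\}$ can be found in polynomial time (Theorem 7). There are graphs with $\operatorname{fvs}(G)>\nu(G)$ and $b(G)=\Omega(\log n)$ (Corollary 16).
2. *Exact complexity.* If $\operatorname{fvs}(G)$ is supplied as a promise, deciding $b(G)\le k$ is complete for $\Sigma_2^p[\log^2]$, the subclass of $\Sigma_2^p$ with $O(\log^2 n)$ existential bits. Without the promise, it is complete for a slightly larger class (Theorem 5). Under the assumptions in Corollary 6, it is therefore neither in $\mathrm P^{\mathrm{NP}}$ nor $\Sigma_2^p$-hard.
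3. *Optimality matters.* If the attacker must intersect every FVS of size at most an arbitrary input value $t$, the problem is $\Sigma_2^p$-complete (Theorem 17).

Thus a classical base problem, with no restriction on the input graph, leads to a complexity between the two regimes of [13]. We know of no earlier interdiction problem with this behavior.

**Related Work.** Rutenburg [21] proved $\Sigma_2^p$-completeness of clique interdiction. General meta-theorems are known when the input specifies which elements may be attacked [11, 12], and [13] treats the unit-cost case. The work closest in spirit to ours is by Ito et al. [14]. For bipartite vertex cover with a prescribed set of attackable vertices, they show that interdiction is NP-complete for general thresholds. At the optimal threshold it is polynomial, and minimal blockers have at most two vertices. Nikabadi, Rotenberg and Wulf [18] show that it is $\Theta_2^p$-complete to decide whether one vertex meets all longest paths. Lima et al. [15] show that it is coNP-hard to decide whether one edge contraction reduces the feedback vertex number.

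Our class is an instance of the guess-then-check classes of Cai and Chen [4]. One level lower, Papadimitriou and Yannakakis [19] used limited nondeterminism to classify problems whose solutions are automatically of logarithmic size. Parameterized counterparts at the second level are due to de Haan and Szeider [5].

Our structural arguments draw on short-cycle estimates of Erdős and Pósa [7], Bollobás and Szemerédi [3], and Mader [16]. The peeling step resembles the treatment of semidisjoint cycles in [2]. Lemma 10 resembles the logarithmic-size diamonds of Fiorini, Joret and Pietropaoli [8].

## 2 Preliminaries

Logarithms have base two. Input graphs are simple. Auxiliary multigraphs may have loops and parallel edges, which give cycles of length one and two. To *suppress* a vertex of degree two is to replace its two edges by a single edge. Breadth-first search shows that a multigraph with $q$ vertices and minimum degree at least three has a cycle of length at most

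$$2\log q+2. \tag{1}$$

Let $\eta(G)$ be the largest minimum degree of a simple minor of $G$. Taking minors does not increase the feedback vertex number, and every nonempty forest has a vertex of degree at most one. So if $G$ has a cycle, then

$$2\le\eta(G)\le \operatorname{fvs}(G)+1\le n.$$

On every proper minor-closed class, $\eta$ is bounded [6, Section 7.2].

We use two published results.

**Theorem 1 (Rado [20]).** *Let $(F_e)_{e\in E}$ be a finite family of subsets of a matroid. It has a system of distinct representatives forming an independent set if and only if $\bigcup_{e\in E'}F_e$ has rank at least $|E'|$ for every $E'\subseteq E$.*

**Theorem 2 (from Morgenstern's 4-regular Ramanujan graphs [17]).** *There are constants $c_0,\varepsilon\in(0,1]$ with the following property. Given $N_0$, one can construct in time $\operatorname{poly}(N_0)$ a simple 4-regular graph with $N\ge N_0$ vertices and girth at least $c_0\log N$, in which at least $\varepsilon|Y|$ edges leave every vertex set $Y$ with $|Y|\le N/2$.*

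## 3 Framework

We distinguish three decision problems according to the role of the threshold.

**Definition 3 (FVS interdiction).**

- *Threshold Interdiction:* given $(G,k,t)$, is there a set of at most $k$ vertices that intersects every FVS of size at most $t$?
- *Tight Interdiction:* the same question, under the promise $t=\operatorname{fvs}(G)$.
- *Optimal Interdiction:* given $(G,k)$, is $b(G)\le k$?

The first is the formulation of [13], and the second corresponds to the tight reductions considered there. A reduction to the promise problem must always satisfy the promise. The promise problem belongs to a class if some language of that class agrees with it on all promised inputs. Forests have no blocker, and we put $b(G)=\infty$ for them.

**Definition 4 (Few existential bits).** A language $L$ is in $\Sigma_2^p[\log^2]$ if there are an integer $c\ge1$, a polynomial $p$ and a polynomial-time predicate $V$ such that, with $a=\lceil\log(|w|+2)\rceil$,

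$$w\in L\iff \exists y\in\{0,1\}^{ca^2}\ \forall z\in\{0,1\}^{p(|w|)}:\ V(w,y,z)=1.$$

A language $L$ is in $\mathcal D$ if there are $A\in\mathrm{NP}$, $A'\in\Sigma_2^p[\log^2]$ and a polynomial $p$ such that

$$w\in L\iff\exists i\in\{1,\dots,p(|w|)\}:\ (w,i)\in A\cap A'.$$

In our application, the extra quantifier in $\mathcal D$ guesses the optimum value.

**Theorem 5.** *Under polynomial-time many-one reductions, Tight Interdiction is $\Sigma_2^p[\log^2]$-complete and Optimal Interdiction is $\mathcal D$-complete.*

Section 4 proves containment and Section 5 proves hardness. We first record what the theorem says about the more familiar classes.

**Corollary 6.**

1. *Optimal Interdiction is not $\Sigma_2^p$-hard unless $\mathrm{NEXP}^{\mathrm{NP}}=\mathrm{EXP}^{\mathrm{NP}}$.*
2. *Tight Interdiction is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{coNTIME}(n^{O(\log n)})$.*
3. *Assume that $\exists\forall$-formulas with $N$ existential variables and size at most $2^{\sqrt N}$ cannot be evaluated in time $2^{o(N)}$ with an NP oracle. Then neither problem can be solved in time $n^{o(\log n)}$ with an NP oracle. In particular, neither is in $\mathrm P^{\mathrm{NP}}$.*

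*Proof.* Trying all $i$ and $y$ decides any language of $\mathcal D$ in time $n^{O(\log n)}$ with an NP oracle. If this held for all of $\Sigma_2^p$, padding would give the equality in (1).

A no-instance of a language in $\Sigma_2^p[\log^2]$ is certified by listing one refuting $z$ for each $y$. This gives (2).

Formulas padded to length at least $2^{\sqrt N}$ define a language in $\Sigma_2^p[\log^2]$. By Theorem 5, the formulas in (3) thus reduce to instances of size $n=2^{O(\sqrt N)}$. For these, $n^{o(\log n)}=2^{o(N)}$. ∎

## 4 Small Blockers in Undirected Graphs

Containment rests on the following structural theorem. Its algorithms use no oracle and do not need to know $\eta(G)$.

**Theorem 7.** *Let $G$ be an undirected graph with a cycle.*

1. *A blocker of size at most $\max\{b(G),\,192\log\eta(G)\}$ can be found in polynomial time.*
2. *If $b(G)>96\log\eta(G)$, then $\operatorname{fvs}(G)=\nu(G)$, and a minimum FVS can be found in polynomial time.*

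Throughout this section, let $\lambda=8\log\eta(G)\ge8$. We have not optimized the constants.

We first remove cycles on which the defender has an obvious best move. If something remains, it contains a small blocker. If nothing remains, then either there is a small blocker, or a minimum blocker is among polynomially many candidates.

### 4.1 Short Cycles

The next lemma combines the standard arguments of [3, 7, 16] in the form we need.

**Lemma 8.** *Let $d\ge1$ be an integer. Let $J$ be a multigraph minor of $G$ with $v\ge1$ vertices and at least $(1+1/d)v$ edges. Then $J$ has a cycle of length at most*

$$d\cdot\min\{\lambda,\ 2\log\lceil v/d\rceil+4\}.$$

*Proof.* Take a minimal nonempty subgraph with at least $1+1/d$ times as many edges as vertices. Its number of edges exceeds its number of vertices by at most $\lceil v/d\rceil$. It has no vertex of degree at most one, no component that is a cycle, and no path consisting of $d$ vertices of degree two, since deleting any of these preserves the density condition.

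Suppress all vertices of degree two. The resulting multigraph $K$ has minimum degree at least three, and hence at most $2\lceil v/d\rceil$ vertices. Each edge of $K$ represents at most $d$ edges of $J$. By (1), the girth $\gamma$ of $K$ is at most $2\log\lceil v/d\rceil+4$.

It remains to show $\gamma\le\lambda$. We may assume $\gamma\ge3$, and we put $j=\lfloor(\gamma-3)/8\rfloor$. Choose a maximal set of vertices at pairwise distance greater than $2j$. A simultaneous breadth-first search from them partitions $V(K)$ into trees of depth at most $2j$. Each tree contains the ball of radius $j$ around its root, so it has at least $3\cdot2^j-2$ vertices.

Since $\gamma\ge8j+3$, the trees are induced, and at most one edge joins any two of them. At least $s+2$ edges leave a tree with $s$ vertices. Contracting the trees therefore shows $\eta(G)\ge3\cdot2^j$. Thus $\gamma\le8j+10\le\lambda$. ∎

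### 4.2 Peeling

Call a cycle *loose* if it is chordless and at most two edges leave it. A loose cycle can be found in polynomial time by deleting each set of at most two edges and inspecting the components.

Starting from $G$, repeat the following step. Delete all bridges, and then all isolated vertices. If there is a loose cycle, record it and delete its vertices. Otherwise stop. Let $C_1,\dots,C_r$ be the recorded cycles and let $R$ be the remaining graph.

Deleting bridges does not change the set of cycles. On a loose cycle $C$, choose a vertex $u$ incident with a leaving edge, or any vertex if there is no leaving edge. Any other cycle that meets $C$ uses both leaving edges, and so contains $u$. Hence deleting $V(C)$ lowers the feedback vertex number by exactly one, and

$$\operatorname{fvs}(G)=r+\operatorname{fvs}(R). \tag{2}$$

The graphs $C_1,\dots,C_r,R$ are vertex-disjoint. So every minimum FVS of $G$ consists of one vertex of each $C_i$ and a minimum FVS of $R$. In particular, every blocker of $R$ is a blocker of $G$.

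A vertex of degree at least three in $R$ is called a *branch vertex*.

**Lemma 9.** *If two distinct cycles $D,D'$ of $R$ share a vertex, then the branch vertices on $D\cup D'$ form a blocker of $R$.*

*Proof.* Let $\mu(X)$ be the dimension of the cycle space of a graph $X$ over $\mathbb F_2$. We have $\operatorname{fvs}(X)\le\mu(X)$, and deleting a vertex of degree at most two lowers $\mu$ by at most one.

Suppose that a minimum FVS $S$ of $R$ avoids these branch vertices. Put $S_0=S\cap V(D\cup D')$ and $R'=R-(S\setminus S_0)$. The vertices of $S_0$ have degree two and $R'-S_0$ is a forest. Hence $\mu(R')\le|S_0|$.

Both cycles lie in $R'$. They use different pairs of edges at some common vertex $u$, since otherwise they would coincide. Restricting elements of the cycle space to the edges at $u$ is thus a linear map of rank at least two. Its kernel is the cycle space of $R'-u$. Therefore

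$$\operatorname{fvs}(R')\le1+\mu(R'-u)\le\mu(R')-1<|S_0|.$$

Replacing $S_0$ by a minimum FVS of $R'$ gives a smaller FVS of $R$, a contradiction. ∎

**Lemma 10.** *If $R$ is nonempty, a blocker of size at most $12\lambda$ can be found in polynomial time.*

*Proof.* The graph $R$ has minimum degree at least two, and no component of it is a cycle. Suppressing its vertices of degree two gives a multigraph $K$ of minimum degree at least three. The length of a cycle in $K$ is the number of branch vertices on the corresponding cycle of $R$. Call a cycle of $K$ *short* if its length is at most $6\lambda$.

Suppose that the short cycles are pairwise vertex-disjoint. Then they are chordless, because a chord (possibly a loop or a parallel edge) would create a second short cycle. Consider a short cycle with $j$ vertices. At least $j$ edges leave it, by the minimum degree. At least three edges leave it, since otherwise the corresponding cycle of $R$ is loose.

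Delete one edge from each short cycle, and charge every remaining edge half to each end. A vertex on no short cycle receives at least $3/2$. The vertices of a short cycle of length $j$ together receive at least

$$j-1+\tfrac12\max\{3,j\}\ \ge\ \tfrac76\,j.$$

By Lemma 8 with $d=6$, a short cycle survives. This is a contradiction.

So two distinct short cycles meet, and at some common vertex they use different pairs of edges. For every vertex of $R$ and every pair of incident edges, a shortest-path computation finds a cycle through that pair with the fewest branch vertices, if there is one. Choose the vertex and the two different pairs with the smallest total, and apply Lemma 9. ∎

### 4.3 Graphs That Peel Completely

**Lemma 11.** *If $R$ is empty, a blocker of size at most $\max\{b(G),24\lambda\}$ can be found in polynomial time.*

*Proof.* A *transversal* consists of one vertex from each $C_i$. By (2), the minimum FVSs of $G$ are exactly the transversals that are FVSs. In particular, $G-\bigcup_iV(C_i)$ is a forest.

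Call the components of this forest and the cycles $C_i$ the *pieces*. An edge of $G$ in no piece is a *link*. Every link has an end on some $C_i$, and we call such ends its *ports*. Let $H$ be the multigraph whose nodes are the pieces and whose edges are the links. It is a minor of $G$.

For a subgraph $J$ of $H$ and a set $S\subseteq V(G)$, let $J_S$ arise from $J$ by deleting the links with an end in $S$. Deleting a transversal leaves a tree of every piece. Hence a transversal $S$ is an FVS if and only if $H_S$ is a forest.

Each $V(C_i)$ is a blocker. If $H$ is a forest, every transversal is an FVS, and a smallest $V(C_i)$ is a minimum blocker. Otherwise let $\gamma$ be the girth of $H$. The ports of a shortest cycle of $H$ form a blocker of size at most $2\gamma$.

*Claim.* Suppose that $\gamma>12\lambda$, and let $B$ be a minimum blocker containing no $V(C_i)$. Then $H$ has a subgraph $J$ of minimum degree at least two with these properties:

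- (i) $J_S$ has a cycle for every transversal $S$ disjoint from $B$.
- (ii) $B$ consists of ports of $J$, and it contains all ports of $J$ at nodes of degree two in $J$.
- (iii) $|E(J)|\le8\gamma$ and $|E(J)|-|V(J)|<150$.

*Proof of the claim.* The multigraph $H$ satisfies (i). Let $J$ be a minimal subgraph that does. Some transversal avoids $B$, so $J$ has a cycle. By minimality, its minimum degree is at least two.

Suppose that $C_i$ has degree two in $J$ and contains a port $u\notin B$ of $J$. By minimality, some transversal $S$ avoiding $B$ makes $(J-C_i)_S$ a forest. Change its vertex on $C_i$ to $u$. The node $C_i$ now has degree at most one in $J_S$, so $J_S$ is a forest. This contradicts (i).

Let $B'$ be the set of ports of $J$ in $B$, and suppose that a minimum FVS $S$ avoids $B'$. Then no vertex of $S\cap B$ is a port of $J$. Replace each such vertex by a vertex of the same $C_i$ outside $B$. This restores no link of $J$, so it again contradicts (i). Thus $B'$ is a blocker and $B=B'$, which proves (ii).

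Write $v=|V(J)|$, $e=|E(J)|$ and $x=e-v\ge0$. Since $\sum(\deg-2)=2x$, the degrees of the nodes of degree at least three sum to at most $6x$. By (ii), at most $|B|\le2\gamma$ of the nodes $C_i$ have degree two. Every link meets some $C_i$, so

$$e\le4\gamma+6x.$$

As $\gamma>12\lambda$, Lemma 8 with $d=12$ gives $x<v/12\le e/12$. Hence $e\le8\gamma$.

If $x\ge1$, apply Lemma 8 with $d=\lceil v/x\rceil\le e/x$. Since $\lceil v/d\rceil\le x$, we obtain

$$\gamma\le\frac{8\gamma}{x}\,(2\log x+4).$$

Thus $x\le16\log x+32$, which implies $x<150$. This proves the claim.

We now enumerate the pairs $(J,B)$ of the claim. The degrees of the nodes of degree at least three sum to less than 900. Cutting $J$ at these nodes splits it into fewer than 450 open or closed paths, together with at most eight cycle components. Cut these further into paths of length at most $\lfloor\gamma/3\rfloor$. Since $\lfloor\gamma/3\rfloor\ge\gamma/4$ and $e\le8\gamma$, this expresses $J$ as a union of at most 490 paths. A path of length at most $\gamma/3$ in $H$ is determined by its ends, so there are polynomially many such unions.

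The algorithm lists all these unions $J$ that have minimum degree at least two and satisfy (iii). For each, it lists the at most $2^{900}$ sets $B$ that satisfy (ii) and contain no $V(C_i)$.

To test (i), consider the sets $S_0$ of ports of $J$ outside $B$ that have at most one vertex on each $C_i$. There are at most $2^{900}$ of them, and each extends to a transversal avoiding $B$. So (i) holds exactly when every $J_{S_0}$ has a cycle. Every set $B$ that passes the test is a blocker.

Return the smallest among these sets, the sets $V(C_i)$, and the set of ports of a shortest cycle of $H$. If $\gamma\le12\lambda$, the output has size at most $24\lambda$. Otherwise it is a minimum blocker, by the claim. ∎

*Proof of Theorem 7.* Lemmas 10 and 11 give the first part. If $b(G)>12\lambda$, then $R$ is empty by Lemma 10. The vertices $u$ chosen on the loose cycles then form an FVS of size $r$, and $C_1,\dots,C_r$ are disjoint cycles. ∎

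### 4.4 Containment

**Corollary 12.** *Tight Interdiction is in $\Sigma_2^p[\log^2]$, and Optimal Interdiction is in $\mathcal D$. With an NP oracle, a minimum blocker can be found in time $2^{O(\log^2(\operatorname{fvs}(G)+1))}\operatorname{poly}(n)$, and in polynomial time on every fixed proper minor-closed class.*

*Proof.* Forests are rejected at once. Otherwise let $B_0$ be the blocker of Theorem 7. Let $A'$ consist of the triples $(G,k,t)$ such that

- $|B_0|\le k$, or
- some set of at most $\min\{k,192\log n\}$ vertices intersects every FVS of size at most $t$.

Such a set is described by $O(\log^2n)$ bits, so $A'\in\Sigma_2^p[\log^2]$.

If $t\ge\operatorname{fvs}(G)$, membership in $A'$ implies $b(G)\le k$. For $t=\operatorname{fvs}(G)$ the converse also holds, because $b(G)<|B_0|$ forces $|B_0|\le192\log n$. This settles Tight Interdiction. It also shows that $b(G)\le k$ if and only if some $t\le n$ satisfies both $\operatorname{fvs}(G)\le t$ and $(G,k,t)\in A'$. Hence Optimal Interdiction is in $\mathcal D$.

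For the algorithm, compute $f=\operatorname{fvs}(G)$ with the oracle. Let $h$ be a known upper bound on $\eta(G)$, namely $f+1$ or the constant of the minor-closed class. If $|B_0|>192\log h$, then $B_0$ is a minimum blocker. Otherwise start from $B=\emptyset$ and use the oracle to find a minimum FVS avoiding $B$. If there is none, $B$ is a blocker. If there is one, branch on which of its $f$ vertices is added to $B$. Depth $|B_0|$ suffices, so the search has $(f+1)^{O(\log h)}$ nodes. ∎

## 5 An Invulnerability Reduction for Logarithmic Budgets

By Theorem 7, a minimum FVS is easy to find in every graph that has a cycle, withstands $k$ attacks, and has at most $2^{k/96}$ vertices. We now show that a factor of $2^{O(k)}$ in size suffices to encode satisfiability in graphs that withstand $k$ attacks. This factor is polynomial when $k$ is logarithmic.

### 5.1 The Clause Gadget

Ordinarily, a cycle through $m$ vertices forces the defender to delete one of them. The following gadget imposes the same requirement, but it also lets the defender disconnect the surviving terminals from each other, even under attack.

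**Lemma 13.** *Given $m\ge2$ and $k\ge1$, one can construct in time $2^{O(k)}\operatorname{poly}(m)$ a graph $W$ whose vertices are partitioned into pairwise nonadjacent terminals $p_1,\dots,p_m$ and cycles $D_1,\dots,D_N$, such that:*

- *(a) If $S$ consists of one vertex of each $D_q$, then $W-S$ has a cycle.*
- *(b) For every $j$ and every set $B$ of at most $k$ vertices, there is such a set $S$, disjoint from $B$, for which $W-S-p_j$ is a forest with at most one terminal in each component.*

*Proof.* Put

$$M=m+k,\qquad \ell=mM-m=(m-1)M+k,\qquad g=k+4\lceil\log(2\ell/\varepsilon)\rceil+8.$$

Let $Q$ be the graph of Theorem 2 for $N_0\ge\max\{2^{g/c_0},\,mM4^g\}$ chosen as small as possible, and let its vertex set be $\{1,\dots,N\}$. It has girth at least $g$ and size $2^{O(k)}\operatorname{poly}(m)$.

Greedily choose $mM$ vertices at pairwise distance at least $g$, and divide them into sets $A_1,\dots,A_m$ of size $M$. At $\ell$ of the chosen vertices, delete one incident edge. The resulting graph $Q'$ has $2N-\ell$ edges. Its degrees are three and four, and its vertices of degree three are pairwise nonadjacent.

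To obtain $W$, replace each vertex $q$ by a cycle $D_q$ with $k+5$ vertices. Add a *connecting edge* between $D_q$ and $D_{q'}$ for every $qq'\in E(Q')$, and one between $D_q$ and $p_i$ for every $q\in A_i$. Choose the ends so that the at most five connecting edges at $D_q$ meet it in distinct vertices. There are $2N-\ell+mM=2N+m$ connecting edges.

*Property (a).* Deleting $S$ turns each $D_q$ into a path and destroys at most $N$ connecting edges. Contracting the paths leaves $N+m$ vertices and at least $N+m$ edges. So there is a cycle.

*Property (b).* Let $P$ arise from $Q'$ by adding a vertex $\rho$ adjacent to all vertices of $\bigcup_{i\ne j}A_i$. Then $P$ has girth at least $g$. Let $U$ be the set of those $q\in V(Q)$ for which $D_q$ avoids $B$. At most $k+1$ vertices of $P$ lie outside $U$. We claim that the number of edges spanned by any nonempty $X\subseteq V(P)$ satisfies

$$e_P(X)\le|X|-1+|X\cap U|. \tag{3}$$

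Suppose that $X$ is a minimal counterexample. Then $|X|\ge2$. Comparing $X$ with $X\setminus\{u\}$ shows that every vertex $u$ has degree at least two in $P[X]$, and degree at least three if $u\in U$. So at most $k+1$ vertices have degree two, and no component is a cycle. Suppressing these vertices and applying (1) gives $g\le k+3+2\log|X|$. By the choice of $g$, the set $Y=X\setminus\{\rho\}$ has at least $2\ell/\varepsilon$ vertices.

The degree of $\rho$ is $(m-1)M=\ell-k\ge1$. Whether or not $\rho\in X$, the failure of (3) therefore gives

$$e_{Q'}(Y)\ge2|Y|-\ell+1. \tag{4}$$

Since $Q$ is 4-regular, fewer than $2\ell$ edges of $Q$ leave $Y$. By expansion, the smaller of $Y$ and $\overline Y=V(Q)\setminus Y$ has fewer than $2\ell/\varepsilon$ vertices. The smaller set must be $\overline Y$.

By (4), the number of edges of $Q'$ that meet $\overline Y$ is

$$2N-\ell-e_{Q'}(Y)<2|\overline Y|.$$

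Let $T\subseteq\overline Y$ be a minimal set that meets fewer than $2|T|$ edges of $Q'$. It is nonempty. By minimality, each vertex of $T$ has at most one neighbor outside $T$ in $Q'$. Hence $Q'[T]$ has minimum degree at least two. Its vertices of degree two have degree three in $Q'$, so they are pairwise nonadjacent. Suppressing them and applying (1) gives a cycle of length at most $2(2\log|T|+2)<g$. This contradiction proves (3).

Now take the direct sum of the cycle matroid of $P$ and the free matroid on $U$. For each edge $e$ of $P$, let $F_e$ consist of $e$ itself and its ends in $U$. Summing (3) over the components of an edge set verifies the condition of Theorem 1. Thus $P$ has a forest $F$ such that every edge outside $F$ is assigned to one of its ends in $U$, with no vertex used twice.

If $q$ is assigned an edge, put the end on $D_q$ of the corresponding connecting edge into $S$. Otherwise put any vertex of $V(D_q)\setminus B$ into $S$. Then $S$ avoids $B$. In $W-S-p_j$, contract the paths $D_q-S$ and identify the remaining terminals. The result is a subgraph of $F$. So $W-S-p_j$ contains neither a cycle nor a path between two terminals. ∎

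### 5.2 From Formulas to Graphs

Let $\varphi$ be a CNF formula, $C$ a set of its variables, and $k\ge1$. Call $(\varphi,C,k)$ *blockable* if there is a set $B_0\subseteq C$ with $|B_0|\le k$ such that no satisfying assignment makes all of $B_0$ false. This is the combinatorial interdiction problem of [12], with $C$ as the vulnerable set.

**Lemma 14.** *From $(\varphi,C,k)$ one can construct in time $2^{O(k)}\operatorname{poly}(|\varphi|)$ a graph $G$ and a number $r$ such that:*

1. *If $\varphi$ is satisfiable, then $\operatorname{fvs}(G)=r$, and $b(G)\le k$ if and only if $(\varphi,C,k)$ is blockable.*
2. *If $\varphi$ is unsatisfiable, then $\operatorname{fvs}(G)=r+1$ and $b(G)>k$.*

*Proof.* Introduce a new variable $s$, add the literal $s$ to every clause, and add the clause $(\overline s)$. Create one vertex for each positive literal $x$ with $x\in C$, and $k+1$ vertices for every other literal. We call these vertices the *copies* of the literal.

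For each variable, form a cycle through all copies of its two literals. For each clause, attach a fresh gadget from Lemma 13 whose terminals are all copies of the literals in the clause. There are at least two terminals, because each clause contains $s$ or $\overline s$. The variable cycles and the cycles $D_q$ of all gadgets are the *base cycles*. They are vertex-disjoint, and we let $r$ be their number. We use two observations.

First, an FVS $S$ of size at most $r$ has exactly one vertex on each base cycle. Declare a literal true if one of its copies is in $S$. By property (a), $S$ contains a terminal of every gadget. So this assignment makes $s$ false and satisfies $\varphi$.

Second, let $|B|\le k$. Suppose that $S_0$ is a set of copies that avoids $B$, meets every variable cycle, and contains a terminal of every gadget. In each gadget, apply property (b) to such a terminal, and add the resulting set to $S_0$. The union avoids $B$ and is an FVS. Indeed, the variable cycles become disjoint paths, and each gadget contributes trees that share at most one vertex each with these paths.

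Suppose that $\varphi$ is satisfiable. Take a satisfying assignment with $s$ false, and choose one copy of each true literal. The second observation gives $\operatorname{fvs}(G)=r$. If $B_0$ witnesses blockability, the copies of its positive literals form a blocker, by the first observation.

If the triple is not blockable, let $B$ be any set of at most $k$ vertices. Some satisfying assignment makes false every $x\in C$ whose single positive copy lies in $B$. Set $s$ to false. Every true literal then has a copy outside $B$, and the second observation gives a minimum FVS avoiding $B$. This proves (1).

Suppose that $\varphi$ is unsatisfiable. The first observation gives $\operatorname{fvs}(G)>r$. Given $B$ with $|B|\le k$, choose copies outside $B$ of $s$, of $\overline s$, and of $\overline x$ for every other variable $x$. The second observation gives an FVS of size $r+1$ avoiding $B$. This proves (2). ∎

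### 5.3 Hardness

Each attack selects one of polynomially many elements, so it can encode logarithmically many bits. This is the familiar $k\log n$ encoding from parameterized complexity [1, 9]. As in [12], the formula lets the defender win whenever an attack is not of the intended form.

**Lemma 15.** *Let $L\in\Sigma_2^p[\log^2]$. From $w$ one can compute in polynomial time a triple $(\varphi,C,k)$ that is blockable if and only if $w\in L$. The formula $\varphi$ is always satisfiable, and $k=O(\log(|w|+2))$ depends only on $|w|$.*

*Proof.* Use the notation of Definition 4 and put $k=ca$. Split $y$ into blocks $y_1,\dots,y_k\in\{0,1\}^a$. Let $C$ consist of variables $u_{i,\sigma}$ for $1\le i\le k$ and $\sigma\in\{0,1\}^a$, and call $i$ the *row* of $u_{i,\sigma}$. Consider the predicate on $(u,y,z)$ which states that

- all variables of some row are true, or
- $V(w,y,z)=0$, and $u_{i,\sigma}$ is true whenever $\sigma\ne y_i$.

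Let $\varphi$ be its Cook–Levin encoding with auxiliary variables [10]. It is satisfiable by the first alternative.

An attack that misses a row fails, since the defender can make that row true. Any other attack of size at most $k$ has the form $\{u_{1,\sigma_1},\dots,u_{k,\sigma_k}\}$. Setting these variables to false rules out the first alternative and forces $y=(\sigma_1,\dots,\sigma_k)$ in the second. The attack therefore succeeds exactly when $V(w,y,z)=1$ for this $y$ and all $z$. ∎

*Proof of Theorem 5.* Containment is Corollary 12. For Tight Interdiction, apply Lemmas 15 and 14 and output $(G,k,r)$. The running time is polynomial because $k$ is logarithmic. The promise holds because $\varphi$ is satisfiable.

Now let $L\in\mathcal D$ be given by $A$ and $A'$, and encode all pairs $(w,i)$ with the same length. For each $i$, apply Lemma 15 to $A'$ and $(w,i)$. All the resulting triples have the same budget $k$. Conjoin the $i$-th formula with a formula on new, invulnerable variables that is satisfiable exactly when $(w,i)\in A$. Lemma 14 then gives a graph $G_i$ with

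$$b(G_i)\le k\iff(w,i)\in A\cap A'.$$

Let $G$ be the disjoint union of the $G_i$. A minimum FVS of $G$ is a union of independently chosen minimum FVSs of the $G_i$, so $b(G)=\min_i b(G_i)$. Hence $b(G)\le k$ if and only if $w\in L$. ∎

The construction also shows, with no complexity assumption, that the logarithm in Theorem 7(2) is necessary.

**Corollary 16.** *For every $k\ge1$ there is a graph with $2^{O(k)}$ vertices such that $\operatorname{fvs}(G)=\nu(G)+1$ and $b(G)>k$.*

*Proof.* Apply Lemma 14 to a fixed unsatisfiable formula. It suffices to show $\nu(G)\le r$.

A cycle other than a base cycle meets some $D_q$, and it uses at least two connecting edges at every $D_q$ that it meets. At most one of these edges leads to a terminal, so the cycle meets at least two of the cycles $D_q$. Each $D_q$ has at most five connecting edges, so it meets at most two members of a packing that are not base cycles. A packing with $j$ such members therefore omits at least $j$ base cycles. ∎

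## 6 A Case Where the Logarithmic Bound Does Not Apply

Section 4 uses that the defender cannot afford a single extra vertex. With an arbitrary threshold, we can dispense with invulnerability. Instead, we make certain vertices so rewarding that the attacker cannot afford to attack any others.

**Theorem 17.** *Threshold Interdiction is $\Sigma_2^p$-complete on undirected graphs.*

*Proof.* Containment is immediate from the definition. We reduce from independent set interdiction, which is $\Sigma_2^p$-complete [13, 21]. It asks, for a graph $G_0=(V,E)$ and numbers $k,a$, whether some $B_0\subseteq V$ with $|B_0|\le k$ satisfies $\alpha(G_0-B_0)<a$. Here $\alpha$ is the independence number. Put $p=|V|$. We may assume $k,a\le p$ and require $|B_0|=k$.

Let $M=3p+2|E|$. Double every edge of $G_0$. For each $v\in V$, add a vertex $v'$ with two edges to $v$ and with $M$ loops. Subdivide every edge and loop $k+2$ times to obtain a simple graph $G$. The *flower* of $v$ consists of $v'$ and its subdivided loops. Keep the budget $k$ and set

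$$t=kM+(p-k)+(p-a).$$

Let $f(B)$ be the smallest size of an FVS of $G$ avoiding $B$. An attack $B$ with $|B|\le k$ succeeds exactly when $f(B)>t$.

Suppose that $B$ contains fewer than $k$ primed vertices. The defender deletes all unattacked primed vertices. The defender also deletes one unattacked subdivision vertex on each loop at an attacked primed vertex, and one on each edge that is not a loop. This gives

$$f(B)\le p+(k-1)M+2|E|+2p=kM\le t.$$

So a successful attack has the form $B=\{v':v\in B_0\}$ with $|B_0|=k$. For such an attack, we claim that

$$f(B)=kM+(p-k)+p-\alpha(G_0-B_0). \tag{5}$$

For the upper bound, delete the unattacked primed vertices, one subdivision vertex of each loop at an attacked vertex, and all of $V$ except a maximum independent set of $G_0-B_0$. Every loop is broken and every doubled edge loses an end, so a forest remains.

For the lower bound, an FVS avoiding $B$ has at least $M$ vertices in each attacked flower and at least one in every other flower. Its vertices outside the flowers meet the cycle of every doubled edge of $G_0$, and the cycle of the doubled edge $vv'$ for every $v\in B_0$. Move each subdivision vertex among them to an end of its edge in $V$. The result is a vertex cover of $G_0$ containing $B_0$, which has at least $p-\alpha(G_0-B_0)$ vertices. This proves (5).

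By (5), $f(B)>t$ if and only if $\alpha(G_0-B_0)<a$. ∎

By Corollary 6, no proof of Theorem 17 can produce only instances with $t=\operatorname{fvs}(G)$, unless $\mathrm{NP}\subseteq\mathrm{coNTIME}(n^{O(\log n)})$.

## 7 Conclusion

Minimum feedback vertex sets of undirected graphs can resist logarithmically many attacks while still encoding satisfiability. Beyond a logarithmic bound, both the defender's problem and the attacker's problem become polynomial. As a result, interdiction at the optimal threshold is complete for $\Sigma_2^p[\log^2]$, whereas interdiction at an arbitrary threshold is complete for $\Sigma_2^p$.

We leave three questions open. How does the complexity grow with the slack $t-\operatorname{fvs}(G)$? Does the hardness in Theorem 5 hold for graphs of bounded degree, given that the terminals in our gadget have growing degree? Does Theorem 7 extend to deletion problems in which forests are replaced by graphs of treewidth at most a fixed constant?
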